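\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,float,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\title[Optimal Complexity of Stochastic Gradient Sampling]{Optimal Complexity Estimates for Stochastic Gradient Sampling under Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Leimkuhler, Paulin and Whalley proved that stochastic gradient kinetic Langevin integrators contract when the Jacobian of the gradient estimator has bounded variance $C_G$. We determine how many stochastic gradients are needed to sample under moment assumptions of this kind, for $M$-$\nabla$Lipschitz, $m$-strongly log-concave densities on $\R^n$. If the noise has $q$-th moment $\sigma^q$ in each direction and $\tau^q$ in norm, $q>1$, then it costs
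\[
\frac{\sigma^2}{m}+\frac{\tau}{\sqrt m}\Big(\frac{\sigma}{\eps\sqrt m}\Big)^{1/(q-1)}
\]
evaluations to reach accuracy $\eps$ in total variation or rescaled Wasserstein distance. For noise of bounded covariance this is $\sqrt n\,\sigma^2/(m\eps)$. Under the Jacobian condition with a control variate the cost is $nC_G/(m^2\eps)$, and for a finite data set it saturates at the square root of the number of data points. The lower bounds hold for all algorithms. A kinetic integrator attains them up to logarithmic factors and an additive term which does not depend on the noise.
\end{abstract}

\maketitle

\section{Introduction}

In Bayesian inference with large data sets one wishes to sample from $\pi_U\propto e^{-U}$ on $\R^n$ using a cheap unbiased estimator $\G$ in place of $\nabla U$ \cite{WT,BFFN}. Little is usually known about the error of the estimator beyond a few moments. Leimkuhler, Paulin and Whalley \cite{LPW} showed that this is enough for convergence. If $U$ is $m$-strongly convex and $M$-$\nabla$Lipschitz and the Jacobian of $\G$ has variance at most $C_G$, then eight integrators for kinetic Langevin dynamics contract in Wasserstein distance. Their limits are biased, however, so contraction rates do not determine the cost of an accurate sample.

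The subject of this article is that cost, minimized over all algorithms. To discuss earlier work, take $m=1$, let $\kappa=M/m$, and suppose that the noise has covariance at most $\sigma^2I_n$ and total variance at most $\tau^2$. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} reach total variation error $\eps$ with $\widetilde{\mathcal O}(\kappa\sqrt n(1+\tau^2/\eps))$ evaluations. They also prove one-dimensional lower bounds, of order $\sigma^2/\eps$ in this case. Ou and Wang \cite{OW} obtain the sharp rate $\log(1+\kappa)+\tau^2/\eps$ in fixed dimension, with constants depending on $n$. Paulin and Whalley \cite{PW} prove that the stochastic gradient UBU integrator has first order bias in the stepsize $h$. Under second moments alone their bound contains a term $h\tau^2$, typically of order $hn$, which they improve to $h\sqrt n$ under further conditions on the noise. For $\tau^2=n\sigma^2$ these upper and lower bounds are separated by powers of both $n$ and $\kappa$.

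We close this gap, for every moment order $q>1$ and for the Jacobian condition of \cite{LPW}. The result is Theorem \ref{thm:main}, summarized in Table \ref{tab:intro}. Under second moments the cost of the noise is $\sigma\tau/\eps$, the geometric mean of $\sigma^2/\eps$ and $\tau^2/\eps$, with no factor of $\kappa$.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Noise & upper bound \cite{CCDR} & lower bound \cite{CCDR} & optimal cost\\
\hline
total variance $\sigma^2$ & $\kappa\sqrt n\,\sigma^2/\eps$ & $\sigma^2/\eps$ & $\sigma^2/\eps$\\
covariance $\preceq\sigma^2I_n$ & $\kappa n^{3/2}\sigma^2/\eps$ & $\sigma^2/\eps$ & $\sqrt n\,\sigma^2/\eps$\\
directional $q$-th moments & & $\sigma(\sigma/\eps)^{1/(q-1)}$ & $\sigma^2+\sqrt n\,\sigma(\sigma/\eps)^{1/(q-1)}$\\
Jacobian variance $C_G$ & & & $nC_G/\eps$\\
the same, $N_D$ data points & & & $\min\{nC_G/\eps,\sqrt{nC_GN_D}\}$\\
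\hline
\end{tabular}
\caption{The cost of gradient noise for $m=1$, up to logarithms and noise-free additive terms. The last two rows assume a control variate.}
\label{tab:intro}
\end{table}

The lower bound rests on a conflict between the first two moments of the noise. Suppose that the noise comes in rare Gaussian bursts. An accurate sampler must respond to the mean of the bursts and must ignore their covariance. We show that it cannot do both unless the expected number of bursts it sees is at least of order $\eps\sqrt n$. Rare informative evaluations were used in \cite{CCDR}, and our use of conjugate priors is inspired by lower bounds for private estimation \cite{Na}.

The upper bound uses truncated gradients in a variant of the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang \cite{CCLZ}. That method combines the proximal sampler \cite{LST} with the bouncy particle and boomerang samplers \cite{BVD,BGKR}, and was analyzed for exact gradients from a warm start; see also \cite{YGC}. It is well known that such processes tolerate subsampling \cite{BFR}. Here the truncated noise is biased, and its norm is far larger than its directional standard deviation. We modify the bounces so that the norm enters the cost only linearly, and prove a contraction estimate which is stable under bias.

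\section{Assumptions and definitions}

Throughout, $c$ and $C$ are positive universal constants which may change between lines. Constants with subscript $q$ may depend on $q$.

\subsection{Assumptions on the potential}
\begin{assumption}\label{ass:U}
The potential $U\in C^1(\R^n)$ is $m$-strongly convex and $\nabla U$ is $M$-Lipschitz. A point $\hat x$ with $U(\hat x)-\min U\le n$ is given.
\end{assumption}
We write $\kappa=M/m$, and $x_*$ for the minimizer, so that $\|\hat x-x_*\|^2\le 2n/m$.

\subsection{Assumptions on the stochastic gradient}
As in \cite{LPW}, a stochastic gradient is a measurable function $\G(x,W)$ of a seed $W\sim\rho$ with $\E\G(x,W)=\nabla U(x)$. Its noise is $\zeta(x,W)=\G(x,W)-\nabla U(x)$. An \emph{algorithm with $N$ evaluations} is a randomized adaptive procedure which always stops after evaluating $\G$ at most $N$ times. Each evaluation uses a fresh independent seed or an earlier one. The algorithm knows $\hat x$ and the constants in the assumptions, and otherwise sees only the returned vectors.

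\begin{assumption}[Moments]\label{ass:q}
There are $1<q<\infty$ and $\sqrt m\le\sigma\le\tau\le\sigma\sqrt n$ such that, for all $x$ and all unit vectors $e$,
\[
\E|\langle e,\zeta(x,W)\rangle|^q\le\sigma^q,\qquad \E\|\zeta(x,W)\|^q\le\tau^q .
\]
\end{assumption}
Averaging over a Gaussian direction shows that the first bound implies the second with $\tau=2\sigma\sqrt n$, so the upper restriction on $\tau$ loses only a constant.

\begin{assumption}[Jacobian variance, \cite{LPW}]\label{ass:J}
We have $U\in C^2$, $\G(\cdot,W)\in C^1$ and
\[
\sup_x\E\|D_x\G(x,W)-\nabla^2U(x)\|^2\le C_G,\qquad\text{where }\ \Gamma:=nC_G/m^2\ge1 .
\]
\end{assumption}

Truncation will produce biased estimators of the following kind.
\begin{definition}
An estimator of a vector field is \emph{$(B,s,\varrho)$-regular} if at every point its error $\zeta$ satisfies $\|\zeta\|\le B$, $\E\zeta\zeta^T\preceq s^2I_n$ and $\|\E\zeta\|\le\varrho$.
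\end{definition}

\subsection{Wasserstein distance and relative entropy}
We write $\W_p$ for the Euclidean Wasserstein distance, $H(\mu|\nu)$ for relative entropy and $\overline\mu$ for the mean of $\mu$. A law $\mu$ is \emph{$\eps$-accurate} if both $\TV(\mu,\pi_U)\le\eps$ and $\sqrt m\,\W_2(\mu,\pi_U)\le\eps$. It is \emph{weakly $\eps$-accurate} if either $\TV(\mu,\pi_U)\le\eps$ or $\sqrt m\,\W_1(\mu,\pi_U)\le\eps$.

We use the following standard facts about an $\alpha$-strongly log-concave law $\nu$ with mode $z_*$ (see \cite{BGL,SW}). It satisfies the Talagrand and log-Sobolev inequalities
\begin{equation}\label{eq:tal}
\frac\alpha2\W_2^2(\mu,\nu)\le H(\mu|\nu)\le\frac1{2\alpha}\E_\mu\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2 .
\end{equation}
A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$, and $\E_\nu\|z-z_*\|^2\le n/\alpha$. The law $\nu*\N(0,tI_n)$ is $(\alpha^{-1}+t)^{-1}$-strongly log-concave.

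\section{Proof Strategy}\label{sec:strategy}

Our integrator is built from Markov kernels which approximately reflect a conditional distribution through its mean. Contraction follows from just two properties of these kernels, neither of which requires an exact invariant measure.

\begin{definition}\label{def:refl}
Let $0<\beta\le1$ and $\Delta\ge0$. A kernel $K$ is a \emph{$(\beta,\Delta)$-reflection of $\nu$ at scale $h$} if, whenever $H:=H(\mu|\nu)<\infty$,
\[
H(\mu K|\nu)\le(1-\beta/2)H+2\beta\Delta,\qquad
\|\overline{\mu K}+\overline\mu-2\overline\nu\|\le3\beta h\sqrt{H+\Delta}.
\]
\end{definition}
For example, let $\nu=\N(x,h^2I_n)$. The kernel which resamples from $\nu$ with probability $\beta$, and otherwise maps $y$ to $2x-y$, is a $(\beta,0)$-reflection by convexity and \eqref{eq:tal}.

Let $\pi_\circ$ be $\alpha$-strongly log-concave, with $\beta=h\sqrt\alpha\le1$, and set $J=2\lceil\pi/\beta\rceil\le9/\beta$. A \emph{run} for $\pi_\circ$ starts from $x_0\sim\mu$, draws $x_1\sim\N(x_0,h^2I_n)$, and returns $x_J$. For $1\le j<J$, given $x_j=y$, the point $x_{j+1}$ is obtained by applying to $x_{j-1}$ a $(\beta,\Delta)$-reflection at scale $h$ of
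\begin{equation}\label{eq:cond}
\nu_y(dx)\propto e^{-\|x-y\|^2/(2h^2)}\pi_\circ(dx)\quad(j\text{ odd}),\qquad \nu_y=\N(y,h^2I_n)\quad(j\text{ even}).
\end{equation}
These are the two conditionals of the \emph{equilibrium} law $\pi_\circ(dx)\N(x,h^2I_n)(dy)$. The next estimate is a discrete relative of the use of Wasserstein distance in entropic hypocoercivity by Lu \cite{Lu}; see also \cite{LL}.

\begin{proposition}\label{prop:run}
If $H(\mu|\pi_\circ)<\infty$, then
\[
H(\mathrm{Law}(x_J)|\pi_\circ)\le H(\mu|\pi_\circ)-c\alpha\W_2^2(\mu,\pi_\circ)+27\Delta .
\]
\end{proposition}
\begin{proof}
Rescale so that $h=1$. Let $w_j$ be the squared $\W_2$ distance between the law of $x_j$ and its equilibrium marginal. Let $\mu_y^\pm$ be the law of $x_{j\pm1}$ given $x_j=y$, and put
\[
D_j^\pm=\E H(\mu^\pm_{x_j}|\nu_{x_j}),\qquad S_j=D_j^-+\Delta,\qquad S=\sum_{j=1}^{J-1}S_j .
\]
By the chain rule, passing from the pair $(x_{j-1},x_j)$ to $(x_j,x_{j+1})$ changes the entropy relative to equilibrium by $D_j^+-D_j^-\le-\beta S_j/2+3\beta\Delta$. Hence
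\begin{equation}\label{eq:diss}
H(\mathrm{Law}(x_J)|\pi_\circ)\le H(\mu|\pi_\circ)-\beta S/2+27\Delta,
\end{equation}
and it remains to show that $w_0\le CS/\beta$.

Write $\W_2^2(\mu,\nu)=\|\overline\mu-\overline\nu\|^2+\W_c^2(\mu,\nu)$, where $\W_c$ is the distance between the centered laws. The law $\nu_y$ is $(1+a_j)$-strongly log-concave, with $a_j=\beta^2$ for odd $j$ and $a_j=0$ for even $j$. Put $p=\overline{\nu_y}-\overline{\nu_{y'}}$. By \eqref{eq:tal},
\[
(1+a_j)\W_2^2(\nu_y,\nu_{y'})\le H(\nu_y|\nu_{y'})+H(\nu_{y'}|\nu_y)=\langle p,y-y'\rangle\le\frac{1+a_j}{2}\|p\|^2+\frac{\|y-y'\|^2}{2(1+a_j)} .
\]
Therefore
\begin{equation}\label{eq:tilt}
\|p\|^2+2\W_c^2(\nu_y,\nu_{y'})\le(1+a_j)^{-2}\|y-y'\|^2 .
\end{equation}
Let $d_\pm=\overline{\mu_y^\pm}-\overline{\nu_y}$. The triangle inequality for $\W_c$, \eqref{eq:tilt} and \eqref{eq:tal} give
\begin{align*}
\W_2^2(\mu_y^\pm,\nu_{y'})&\le\|p+d_\pm\|^2+2\W_c^2(\nu_y,\nu_{y'})+2\W_c^2(\mu_y^\pm,\nu_y)\\
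&\le(1+a_j)^{-2}\|y-y'\|^2+2\langle p,d_\pm\rangle+4H(\mu_y^\pm|\nu_y).
\end{align*}
Add these two inequalities and integrate over an optimal coupling $(y,y')$ for $w_j$. Definition \ref{def:refl} bounds $d_++d_-$ and gives $D_j^++D_j^-\le2S_j$, so
\[
w_{j+1}+w_{j-1}\le2(1+a_j)^{-2}w_j+6\beta\sqrt{w_jS_j}+8S_j .
\]
Set $\tilde w_j=w_j/(1+a_j)$. Using $2/(1+\beta^2)\le2-\beta^2$ and Young's inequality, we get for both parities
\[
\tilde w_{j+1}+\tilde w_{j-1}\le(2-\beta^2/2)\tilde w_j+44S_j .
\]
Multiply by $\phi_j=\sin(\pi j/J)$ and sum over $1\le j<J$. Since $\phi_{j-1}+\phi_{j+1}\ge(2-\beta^2/4)\phi_j$, we obtain $\beta^2\sum\phi_j\tilde w_j\le176S$. As $\sum\phi_j\ge J/2\ge\pi/\beta$, some $1\le k<J$ has $w_k\le CS/\beta$. Finally, \eqref{eq:tilt} and \eqref{eq:tal} imply $\sqrt{w_{j-1}}\le\sqrt{w_j}+\sqrt{2S_j}$. Thus $\sqrt{w_0}\le\sqrt{w_k}+\sqrt{2JS}\le C\sqrt{S/\beta}$.
\end{proof}

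Relative entropy can be much larger than $\alpha\W_2^2$. To recover it we condition on Gaussian observations of dyadic precision, in the manner of stochastic localization \cite{CE}. Let $\theta_i=(2^i-1)m$ and $\alpha_i=2^im$. Given $x\sim\mu$, draw $o_i\sim\N(x,\theta_i^{-1}I_n)$; for $i=0$ nothing is observed. Let $\mu^{o_i}$ be the law of $x$ given $o_i$. For $\mu=\pi_U$ this is the $\alpha_i$-strongly log-concave law
\[
\pi_U^{o_i}(dx)\propto e^{-U(x)-\theta_i\|x-o_i\|^2/2}\,dx .
\]
Let $E_i$ be the entropy of the law of $o_i$ under $\mu$ relative to its law under $\pi_U$. Then $E_0=0$ and $H(\mu|\pi_U)=E_i+\E H(\mu^{o_i}|\pi_U^{o_i})$.

\begin{proposition}\label{prop:scales}
We have $E_{i+1}-E_i\le\frac12\alpha_i\E\W_2^2(\mu^{o_i},\pi_U^{o_i})$.
\end{proposition}
\begin{proof}
Since $\theta_{i+1}=\theta_i+\alpha_i$, we can realize $o_{i+1}$ as a weighted average of $o_i$ and a further observation $o'\sim\N(x,\alpha_i^{-1}I_n)$. By data processing and the chain rule, $E_{i+1}-E_i$ is at most the conditional relative entropy of $o'$ given $o_i$. Now use joint convexity of $H$, an optimal coupling, and $H(\N(x,\alpha^{-1}I_n)|\N(x',\alpha^{-1}I_n))=\alpha\|x-x'\|^2/2$.
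\end{proof}

\section{Numerical Integrator}\label{sec:scheme}

In this section $\G$ is a $(B,s,\varrho)$-regular estimator of $\nabla U$. The parameters are a stepsize $h$ and an integer $L$, which will be of logarithmic size. Put $\ell=\sqrt L$ and $R=\sqrt n+\ell+3$. We assume that $h^{-2}=\theta_{i_*}$ for an integer $i_*\ge1$, and that
\begin{equation}\label{eq:small}
\ell(2hB+h^2MR)\le1/2 .
\end{equation}

\subsection{Local problems}
For $y\in\R^n$ and $0<h'\le h$, consider the law proportional to $\exp(-U(x)-\|x-y\|^2/(2h'^2))$. In the coordinate $z=(x-y)/h'$ it is
\[
\nu(dz)\propto e^{-f(z)-\|z\|^2/2}dz,\qquad f(z)=U(y+h'z).
\]
We write $g(z)=h'\G(y+h'z,W)$, with a fresh seed at every use.

The mode $z_*$ of $\nu$ is the fixed point of the $\frac12$-Lipschitz map $-\nabla f$, and $\|z_*\|\le\|\nabla f(0)\|$. Evaluate $g(0)$, and then apply $z\mapsto-g(z)$ a total of $\lceil\log_2(2+2\|g(0)\|)\rceil$ times, starting from $0$. Since $hB\le1/4$, the resulting point $z_c$ always satisfies $\|z_c-z_*\|\le1$. Let $\Pi$ be the projection onto the ball of radius $R$ around $z_c$. Both of the following operations begin by computing $z_c$.

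\subsection{The half-turn}
Given $z$, draw $v\sim\N(0,I_n)$ and $\hat g=g(z_c)$. For $0\le t\le\pi$ follow the explicit flow
\[
\dot z=v,\qquad\dot v=-z-\hat g,
\]
and return the final position. At each ring of a Poisson clock of rate one, redraw $\hat g=g(z_c)$, draw a scalar $\xi\sim\N(0,1)$, and compute
\begin{equation}\label{eq:bounce}
u=\ell\,(g(\Pi z)-\hat g),\qquad a=\langle u,v\rangle+\sqrt{1-\|u\|^2}\,\xi .
\end{equation}
Then replace $v$ by $v-2au$ with probability $\min\{a_+/\ell,1\}$. Note that $\|u\|\le1$ by \eqref{eq:small}.

Compared with \cite{CCLZ}, two changes matter. The extra coordinate $\xi$ makes a bounce proportional to $u$ rather than to its direction. Redrawing $\hat g$ before each bounce allows its noise to be averaged.

\subsection{Resampling}
This is the first-order rejection sampler of \cite{CCDR}. Draw $\hat g=g(z_c)$ once. In each trial draw independent $\xi_0,\xi_1\sim\N(0,I_n)$ and set $z_t=-\hat g+\xi_0\cos t+\xi_1\sin t$. At each ring $t\in[0,\pi/2]$ of a Poisson clock of rate two, reject the trial with probability
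\[
\tfrac12\big(1+[\langle g(\Pi z_t)-\hat g,\dot z_t\rangle]_1\big),\qquad\text{where }[a]_r=\max\{-r,\min\{a,r\}\}.
\]
Return $z_{\pi/2}$ from the first trial which is not rejected.

We denote by $K_\beta$ the kernel which resamples with probability $\beta$ and otherwise performs a half-turn.

\subsection{A sweep}
From the current point $x$, choose $i$ uniformly in $\{0,\dots,i_*\}$ and draw $o_i$.
\begin{itemize}
\item If $i<i_*$, perform a run for $\pi_U^{o_i}$ with $\beta=h\sqrt{\alpha_i}\le1$. At even steps use the Gaussian reflection described after Definition \ref{def:refl}. At odd steps use $K_\beta$. Here \eqref{eq:cond} is the local problem with $h'^{-2}=h^{-2}+\theta_i$ and $y=h'^2(h^{-2}x_j+\theta_io_i)$.
\item If $i=i_*$, resample the local problem with $y=o_i$ and $h'=h$.
\end{itemize}
Let $P_h$ be the resulting kernel. In terms of the velocity $(x_{j+1}-x_j)/h$, a run with $i=0$ is a position Verlet scheme of step $2h$, corrected by bounces and refreshed at rate $\sqrt m$.

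\section{Convergence Rates}

We first state the contraction estimate for truncated gradients. Put $\mathcal D=\kappa+\kappa^{2/3}n^{1/3}$.

\begin{theorem}\label{thm:contract}
There is a universal constant $C_0$ with the following property. Let Assumption \ref{ass:U} hold, let $\G$ be $(B,s,\varrho)$-regular, and suppose that $h^{-2}=\theta_{i_*}$ and
\begin{equation}\label{eq:step}
\frac1{h\sqrt m}\ge C_0L\Big(\mathcal D+\frac{s^2}m+\frac B{\sqrt m}\Big),\qquad L\ge C_0\log\frac n{h\sqrt m}.
\end{equation}
Then for every law $\mu$,
\[
H(\mu P_h|\pi_U)\le\Big(1-\frac cL\Big)H(\mu|\pi_U)+C\Big(\frac{\varrho^2}m+e^{-cL}\Big).
\]
\end{theorem}

Our main result concerns the four classes of problems in Table \ref{tab:main}. Assumption \ref{ass:U} is in force in each of them. The condition $\zeta(\hat x,W)=0$ holds for the control variate estimator used in \cite{BFFN,LPW}.

\begin{table}[H]
\centering
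\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|c|}
\hline
Class & Conditions on the stochastic gradient & $\mathcal R$\\
\hline
A & Assumption \ref{ass:q} & $\frac{\sigma^2}m+\frac\tau{\sqrt m}\big(\frac\sigma{\eps\sqrt m}\big)^{1/(q-1)}$\\
B & Assumption \ref{ass:J}; Assumption \ref{ass:q} with $q=2$ at $\hat x$ only & $\frac\Gamma\eps+\frac{\sigma\tau}{m\eps}$\\
C & Assumption \ref{ass:J}; $\zeta(\hat x,W)=0$ & $\frac\Gamma\eps$\\
D & as in C, with $\rho$ uniform on $N_D\ge\Gamma$ points & $\min\{\frac\Gamma\eps,\sqrt{\Gamma N_D}\}$\\
\hline
\end{tabular}
\caption{The rates $\mathcal R$, where $\Gamma=nC_G/m^2$. In classes B, C and D we set $q=2$.}
\label{tab:main}
\end{table}

\begin{theorem}\label{thm:main}
Fix a class in Table \ref{tab:main}, with $M\ge2m$, and let $0<\eps\le c_q$.
\begin{enumerate}
\item There is an algorithm with at most $C_q\log^{C_q}(\kappa n\mathcal R/\eps)\,(\mathcal R+\mathcal D)$ evaluations which is $\eps$-accurate on every problem in the class.
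\item An algorithm with $N$ evaluations which is weakly $\eps$-accurate on every problem in the class has $N\ge c_q\mathcal R$.
\end{enumerate}
\end{theorem}

The bounds match up to logarithms whenever $\mathcal R\gtrsim\mathcal D$. In classes A, B and C this holds for any $n$ and $\kappa$ once $\eps$ is small. It holds for all $\eps\le c_q$ in class A if $\sigma^2\ge M$ and $\tau=\sigma\sqrt n$, since $\mathcal D\le2\kappa+\sqrt{\kappa n}$. It also holds for all $\eps\le c_q$ in the other classes if $C_G\ge mM$.

\begin{remark}
Part (2) limits the accuracy of any contracting integrator. Suppose that a scheme uses one evaluation per step. Suppose also that, throughout a class, it approaches its limit like $A(1-c(h))^k$ in $\sqrt m\,\W_1$, with $A\ge1$, and has bias at most $\eps/2$. Then $\lceil\log(2A/\eps)/c(h)\rceil\ge c_q\mathcal R$. In class B, a scheme with $c(h)\asymp mh/\gamma$ at friction $\gamma$, as in \cite{LPW}, therefore has worst-case bias at least of order $(m\Gamma+\sigma\tau)h/\gamma$ for small $h$, up to a logarithm. This remains true if the scheme estimates the noise covariance and corrects for it.
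\end{remark}

\section{Proof of Theorem \ref{thm:contract}}

Put $\beta_0=h\sqrt m$ and $\lambda=L(h^2s^2+h^4M^2R^2)+h^2M$. Since $R^2\le25Ln$, condition \eqref{eq:step} gives $\lambda\le C\beta_0/C_0$, and it implies \eqref{eq:small} for large $C_0$. Set
\[
\delta=h\varrho+e^{-cL},\qquad\Delta=C_1(\varrho^2/m+e^{-c_1L}).
\]
For $c_1$ small and $C_0,C_1$ large, \eqref{eq:step} makes each of
\begin{equation}\label{eq:ratios}
\lambda/\beta_0,\qquad\delta/(\beta_0\sqrt\Delta),\qquad e^{-cL}/(\beta_0\Delta)
\end{equation}
smaller than any prescribed universal constant.

Fix a local problem. The point $z_c$ is independent of the input $z$, and the estimates below are preserved under mixtures, so we condition on $z_c$. The force defect $F(z)=\nabla f(z)-\E g(\Pi z)$ satisfies
\begin{equation}\label{eq:F}
\|F(z)\|\le h^2M(\|z-z_c\|-R)_++h\varrho .
\end{equation}
By concentration under $\nu$ and \eqref{eq:tal}, it follows that
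\begin{equation}\label{eq:F2}
\|F\|_{L^2(\mu)}\le\lambda\sqrt{2H(\mu|\nu)}+C\delta .
\end{equation}

\begin{proposition}\label{prop:turn}
Let $K$ be the half-turn kernel and let $H=H(\mu|\nu)<\infty$. Then
\[
H(\mu K|\nu)\le H+\tfrac12\beta_0(H+\Delta),\qquad
\|\overline{\mu K}+\overline\mu-2\overline\nu\|\le\tfrac12\beta_0\sqrt{H+\Delta}.
\]
\end{proposition}
\begin{proof}
Let $\mu_t$ be the law of $Z_t=(z_t,v_t,\hat g_t)$, let $\omega=\nu\otimes\N(0,I_n)\otimes\mathrm{Law}(g(z_c))$, and let $H_*=\sup_{t\le\pi}H(\mu_t|\omega)$. A ring increases $\|v\|^2$ by at most $\xi^2$, and $\hat g$ is bounded. Hence the second moments of $Z_t$ are bounded on $[0,\pi]$.

\emph{Step 1: entropy production.} A bounce reflects $(v,\xi)$ in the hyperplane orthogonal to the unit vector $(u,\sqrt{1-\|u\|^2})$. This preserves the standard Gaussian law and changes the sign of $a$. If $\mathcal J$ denotes the kernel of a ring, then $\omega\mathcal J=\mathsf j\,\omega$ with
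\[
\mathsf j(z,v,\hat g)=1-\ell^{-1}\E\big([a]_\ell\,\big|\,z,v,\hat g\big).
\]
Here $a$ is given by \eqref{eq:bounce} with $\hat g$ held fixed. The flow preserves volume in $(z,v)$, and along it the energy $f(z)+\frac12\|z\|^2+\frac12\|v\|^2$ has derivative $\langle\nabla f(z)-\hat g,v\rangle$. Define
\begin{equation}\label{eq:V}
V=\mathsf j-1+\langle\nabla f(z)-\hat g,v\rangle=\langle F(z),v\rangle+\ell^{-1}\E\big(a-[a]_\ell\,\big|\,z,v,\hat g\big).
\end{equation}
Let $\mathcal S_t$ transport a measure along the flow with weight $\exp(-\int_0^t(1+V))$. Along a flow line the density $p$ of $\omega$ solves $\dot p=-(1+V)p+\mathsf jp$. Variation of constants gives
\[
\omega=\omega\mathcal S_t+\int_0^t\omega\mathcal J\mathcal S_{t-t'}\,dt' .
\]
Iterate this identity and discard the nonnegative remainder. The resulting series is the expansion of $\E_\omega[\exp(-\int_0^tV);Z_t\in\cdot\,]$ according to the ring times, so this measure is at most $\omega$.

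The path laws started from $\mu_0$ and $\omega$ have relative entropy $H$. For bounded $\varphi$, the variational formula for entropy therefore gives
\[
\E_{\mu_0}\Big[\varphi(Z_t)-\int_0^tV(Z_{t'})\,dt'\Big]\le H+\log\int e^\varphi d\omega .
\]
Optimizing over $\varphi$ yields
\begin{equation}\label{eq:prod}
H(\mu_t|\omega)\le H+\int_0^t\E V(Z_{t'})\,dt' .
\end{equation}
As $V$ grows at most quadratically, $H_*<\infty$.

\emph{Step 2: fresh draws.} By the chain rule and \eqref{eq:tal}, for each $t$ there are $v^\circ\sim\N(0,I_n)$, independent of $z_t$, and $z^\circ\sim\nu$, such that
\[
\E\|v_t-v^\circ\|^2\le2H_*,\qquad\E\|z_t-z^\circ\|^2\le2H_* .
\]
Write $u=u_1-u_2$, where $u_1=\ell(g(\Pi z_t)-\nabla f(z_c))$ and $u_2=\ell(\hat g-\nabla f(z_c))$. If $w\in\{u,u_1,u_2\}$ is drawn with fresh seeds, then its conditional law depends only on $z_t$, and
\begin{equation}\label{eq:w}
\|w\|\le1,\qquad\E[ww^T|z_t]\preceq6\lambda I_n .
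\end{equation}
Call a real random variable \emph{tame} if its modulus is at most $A_1+A_2$, where $A_1,A_2\ge0$, $\PP(A_1>r)\le Ce^{-cr^2}$ and $\E A_2^2\le C\lambda H_*$. Splitting $v_t=v^\circ+(v_t-v^\circ)$ shows that $\langle w,v_t\rangle$ is tame for fresh $w$. In particular $a$ is tame at a ring. Since $\overline\nu=-\E_\nu\nabla f$, we have $\|\overline\nu+\nabla f(z_c)\|\le h^2MR\le1$. Splitting $z_t=z^\circ+(z_t-z^\circ)$ then shows that $\langle u_2,z_t+\nabla f(z_c)\rangle$ is tame for fresh $u_2$.

\emph{Step 3: the entropy bound.} In $V(Z_t)$ the vector $u_1$ is fresh, but $u_2$ was drawn at the last ring. Condition on the time $t'$ of that ring, with $t'=0$ if there was none. The process before $t'$ is unaffected by this conditioning. Let $a'$ be the value of \eqref{eq:bounce} at that ring, or zero if there was none. Solving the flow gives
\[
v_t=v_{t'}\cos(t-t')-\big(z_{t'}+\nabla f(z_c)+u_2/\ell\big)\sin(t-t'),
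\]
and so
\[
|\langle u_2,v_t\rangle|\le|\langle u_2,v_{t'-}\rangle|+2|a'|+|\langle u_2,z_{t'}+\nabla f(z_c)\rangle|+1 .
\]
By Step 2 at time $t'$, every term is tame, uniformly in $t'$. Hence the variable $a$ in \eqref{eq:V} is tame. Since $(|a|-\ell)_+\le(A_1-\ell/2)_++A_2^2/(2\ell)$, we get $\E|a-[a]_\ell|\le C(e^{-cL}+\lambda H_*)$. Also $\E\langle F(z_t),v_t\rangle=\E\langle F(z_t),v_t-v^\circ\rangle$. By \eqref{eq:F2} and \eqref{eq:ratios},
\[
\E V(Z_t)\le C\big(\lambda H_*+\delta\sqrt{H_*}+e^{-cL}\big)\le\tfrac1{20}\beta_0(H_*+\Delta).
\]
Inserting this in \eqref{eq:prod} gives $H_*+\Delta\le(1+\beta_0/2)(H+\Delta)$, which proves the first claim.

\emph{Step 4: the mean.} Let $\psi(a)=2a_+\min\{a_+,\ell\}$, a $4\ell$-Lipschitz function. The clock is independent of the state, so $\hat g_t$ always has the law of $g(z_c)$. Therefore
\[
\frac{d}{dt}\E v_t=-\E z_t-\E g(z_c)-\ell^{-1}\E[\psi(a)u],
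\]
where $u$ and $a$ are fresh. Let $a^\circ$ be $a$ with $v^\circ$ in place of $v_t$. It is standard Gaussian and independent of $u$, and $|\E\psi(a^\circ)-1|\le Ce^{-cL}$. For a unit vector $e$, \eqref{eq:w} gives
\[
\ell^{-1}\big|\E[(\psi(a)-\psi(a^\circ))\langle e,u\rangle]\big|\le4\|\langle u,v_t-v^\circ\rangle\|_{L^2}\|\langle e,u\rangle\|_{L^2}\le C\lambda\sqrt{H_*}.
\]
Moreover $\E u/\ell=\E\nabla f(z_t)-\E F(z_t)-\E g(z_c)$ and $\|\E\nabla f(z_t)+\overline\nu\|\le\lambda\sqrt{2H_*}$. Thus $d(t)=\E z_t-\overline\nu$ satisfies
\[
\|\ddot d+d\|\le C(\lambda\sqrt{H_*}+\delta)\le\tfrac14\beta_0\sqrt{H+\Delta}.
\]
The second claim follows from $d(\pi)+d(0)=\int_0^\pi(\ddot d+d)\sin t\,dt$.
\end{proof}

\begin{proposition}\label{prop:resample}
The output law $\tilde\nu$ of resampling satisfies $H(\tilde\nu|\nu)\le\Delta$.
\end{proposition}
\begin{proof}
Condition on $\hat g$, and note that $\|\hat g+z_c\|\le3$. Define functions of $(\xi_0,\xi_1)$ by
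\[
w=\int_0^{\pi/2}\langle\nabla f(z_t)-\hat g,\dot z_t\rangle dt,\qquad
\tilde w=\int_0^{\pi/2}\E_g\big[\langle g(\Pi z_t)-\hat g,\dot z_t\rangle\big]_1\,dt .
\]
A trial survives with probability $e^{-\pi/2-\tilde w}\in[e^{-\pi},1]$. The accepted pair therefore has the Gaussian law tilted by $e^{-\tilde w}$, which we call $\tilde Q$. If we tilt by $e^{-w}$ instead, then $z_{\pi/2}$ has law $\nu$, because $w$ is the increment of $f-\langle\hat g,\cdot\rangle$ between the independent points $z_0$ and $z_{\pi/2}$. With $D=w-\tilde w$, data processing gives
\[
H(\tilde\nu|\nu)\le\E_{\tilde Q}D+\log\E_{\tilde Q}e^{-D}\le\E_{\tilde Q}[D^2e^{|D|}]\le C\|D\|_{L^4}^2\big(\E e^{2|w|}\big)^{1/2},
\]
where the last two factors refer to the untilted law. Under that law, $z_t+\hat g$ and $\dot z_t$ are independent standard Gaussians. The clipped quantity is then conditionally Gaussian with variance at most $1/L$. Together with \eqref{eq:F} this gives $\|D\|_{L^4}\le C\delta$. By Jensen's inequality,
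\[
\E e^{2|w|}\le2\sup_t\E\exp\big(\tfrac12\pi^2\|\nabla f(z_t)-\hat g\|^2\big)\le C,
\]
since $\|\nabla f(z_t)-\hat g\|\le1+\lambda(\|z_t+\hat g\|-\sqrt n)_+$ and $\lambda$ is small. Now use \eqref{eq:ratios}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contract}]
By Propositions \ref{prop:turn} and \ref{prop:resample}, convexity and \eqref{eq:tal}, the kernel $K_\beta$ is a $(\beta,\Delta)$-reflection at scale $h$ whenever $\beta_0\le\beta\le1$. Let $H=H(\mu|\pi_U)<\infty$. At a level $i<i_*$, apply Proposition \ref{prop:run} conditionally on $o_i$, and then Proposition \ref{prop:scales}. The output has relative entropy at most $H-c(E_{i+1}-E_i)+27\Delta$. At level $i_*$ it has relative entropy at most $E_{i_*}+\Delta$. Averaging over the levels gives
\[
H(\mu P_h|\pi_U)\le H-\frac{cE_{i_*}+(H-E_{i_*})}{i_*+1}+27\Delta .
\]
This proves the theorem, since $0\le E_{i_*}\le H$ and $i_*+1\le CL$.
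\end{proof}

\section{Stochastic Gradients}

We now prove part (1) of Theorem \ref{thm:main}. Choose $R_1=C\sqrt{(n+L)/m}$ so that $\|\hat x-x_*\|<R_1$ and
\begin{equation}\label{eq:ball}
\pi_U(\|x-\hat x\|>R_1)+m\,\E_{\pi_U}(\|x-\hat x\|-R_1)_+^2\le e^{-L}.
\end{equation}

\begin{proposition}\label{prop:cost}
Under the hypotheses of Theorem \ref{thm:contract}, with $\varrho\le\sqrt m$, there is a $C\sqrt L(\varrho/\sqrt m+e^{-cL})$-accurate algorithm with $CL^3/(h\sqrt m)$ evaluations.
\end{proposition}
\begin{proof}
Start from $\N(\hat x,M^{-1}I_n)$, whose relative entropy is at most $U(\hat x)-\min U+\frac n2\log\kappa$. After $CL^2$ sweeps the relative entropy is at most $CL(\varrho^2/m+e^{-cL})$. These sweeps involve at most $CL^2/\beta_0$ local problems.

Each local problem uses at most $CL$ evaluations, except with probability $e^{-cL}$. For the half-turn and resampling this follows from Poisson and geometric tail bounds. For the computation of $z_c$ it suffices to show that $\|g(0)\|\le2^L$. The proof of \eqref{eq:diss} shows that the entropy of $(o_i,x_j)$ relative to equilibrium is always at most $CnL$. In equilibrium the point $y$ of the local problem has the $\frac m2$-strongly log-concave law $\pi_U*\N(0,h'^2I_n)$. Hence $m\E\|y-x_*\|^2\le CnL$ by \eqref{eq:tal}. Since $\|g(0)\|\le hM\|y-x_*\|+1$, Markov's inequality gives the claim.

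Stop and return $\hat x$ if the budget is exceeded. By a union bound and \eqref{eq:step}, this has probability at most $e^{-cL}$. Finally, project the output onto the ball of radius $R_1$ around $\hat x$. Stopping then changes the output by at most $2R_1e^{-cL}$ in $\W_2$. The projection is $1$-Lipschitz, so the result follows from Pinsker's inequality, \eqref{eq:tal} and \eqref{eq:ball}.
\end{proof}

\subsection{Truncation}
We locate the unknown mean by the majority rule of \cite{NY}.

\begin{proposition}\label{prop:trunc}
Suppose that an unbiased estimator has error $\zeta$ with $\PP(\|\zeta\|>b)\le1/8$ at every point. Using $2L$ evaluations, one can simulate up to total variation $e^{-cL}$ a $(7b,s,\varrho)$-regular estimator with
\[
s^2=2\sup\E\big[\langle e,\zeta\rangle^2;\|\zeta\|\le7b\big],\qquad
\varrho=2\sup\E\big[|\langle e,\zeta\rangle|;\|\zeta\|>b\big].
\]
The suprema are over all points and unit vectors $e$.
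\end{proposition}
\begin{proof}
Draw $L$ values and select one, $g_0$, which has more than half of them within distance $2b$. Draw $L$ further values and return the first within distance $4b$ of $g_0$. If either selection is impossible, return zero.

Except with probability $e^{-cL}$, more than half of the first batch lies within $b$ of the mean and both selections succeed. In that case $g_0$ is within $3b$ of the mean. Given the first batch, the error then has the law of $\zeta$ conditioned on an event which contains $\{\|\zeta\|\le b\}$ and is contained in $\{\|\zeta\|\le7b\}$. This event has probability at least $1/2$, and $\E\zeta=0$, so the stated bounds hold. On the exceptional event, define the regular estimator to equal the mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1) for class A]
Take
\[
b=8\tau\Big(\frac{C\sqrt L\,\sigma}{\eps\sqrt m}\Big)^{1/(q-1)}\ge8\tau .
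\]
By the inequalities of Markov and H\"older, Proposition \ref{prop:trunc} applies and
\begin{equation}\label{eq:bias}
\varrho\le2\sigma(\tau/b)^{q-1}\le c\eps\sqrt{m/L}.
\end{equation}
If $q\ge2$, then $s^2\le2\sigma^2$. If $q<2$, then $s^2\le2\sigma^q(7b)^{2-q}\le14b\sigma(\tau/b)^{q-1}\le Cb\sqrt m$. We can therefore satisfy the first condition in \eqref{eq:step} with $1/(h\sqrt m)\le C_qL^{C_q}(\mathcal R+\mathcal D)$. The second holds if $L$ is a large enough $q$-dependent multiple of $\log(\kappa n\mathcal R/\eps)$. Apply Proposition \ref{prop:cost}. The simulation errors add up to $e^{-cL}$ in total variation. They contribute at most $2R_1e^{-cL}$ in $\W_2$ because of the final projection.
\end{proof}

\begin{remark}
The algorithm does not need to know $q$, $\sigma$ or $\tau$ if the budget is fixed in advance. For a given stepsize one may take $b=c/(Lh)$. By \eqref{eq:bias}, for small $h$ the bias is of order $\sigma(h\tau)^{q-1}/\sqrt m$, up to logarithms and the term $e^{-cL}$. This holds simultaneously for all moment bounds which the noise satisfies.
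\end{remark}

\subsection{Bounded Jacobian variance}
\begin{proof}[Proof of Theorem \ref{thm:main}(1) for classes B, C and D]
The noise may now grow with $\|x-\hat x\|$, so we first modify $U$ far from $\hat x$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,4]$ and to $0$ on $[16,\infty)$. Set
\[
\Theta(x)=\hat x+\varphi\big(\|x-\hat x\|^2/R_1^2\big)(x-\hat x),\qquad
\tilde U(x)=U(\Theta(x))+C_2M(\|x-\hat x\|-R_1)_+^2 .
\]
We have $\|D\Theta\|\le C$, $\|D^2\Theta\|\le C/R_1$ and $\|\nabla U(\Theta(x))\|\le5MR_1$. Hence $U\circ\Theta$ is $CM$-$\nabla$Lipschitz. The penalty is convex, and its Hessian is at least $C_2MI_n$ for $\|x-\hat x\|\ge2R_1$. Inside that radius $\Theta$ is the identity.

For large $C_2$, therefore, $\tilde U$ satisfies Assumption \ref{ass:U} with $CM$ in place of $M$. It equals $U$ on the ball of radius $R_1$, so $\|\nabla U-\nabla\tilde U\|\le CM(\|x-\hat x\|-R_1)_+$. By \eqref{eq:tal} and \eqref{eq:ball}, $H(\pi_U|\pi_{\tilde U})\le C\kappa^2e^{-L}$. It thus suffices to sample from $\pi_{\tilde U}$.

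The gradient of the penalty is known. The gradient of $U\circ\Theta$ is estimated without bias by the sum of
\[
D\Theta(x)^T\big(\G(\Theta(x),W)-\G(\hat x,W)\big)\qquad\text{and}\qquad D\Theta(x)^T\G(\hat x,W').
\]
Integrating the Jacobian along a segment shows that the first term has variance at most $CC_GR_1^2\le CL\Gamma m$. It therefore satisfies both moment bounds of Assumption \ref{ass:q} with $q=2$ and $CL\Gamma m$ on the right. The second term satisfies them with $(C\sigma,C\tau)$ in class B, and is exact in classes C and D. Truncate the two terms separately, as for class A. The parameters $(B,s,\varrho)$ of a sum are at most the sums of the parameters. This gives the rate $\Gamma/\eps$, with the additional term $\sigma\tau/(m\eps)$ in class B.

In class D we may alternatively omit the truncation. Every seed has probability $1/N_D$, so the error is at most $\sqrt{N_D}$ times its $L^2$ norm. The estimator is then regular with $B^2=CL\Gamma N_Dm$, $s^2=CL\Gamma m$ and $\varrho=0$. Proposition \ref{prop:cost} gives the rate $\Gamma+\sqrt{\Gamma N_D}\le2\sqrt{\Gamma N_D}$.
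\end{proof}

\section{Lower Bounds}

We rescale so that $m=1$ and take $\hat x=0$. Add an independent standard Gaussian vector to the output of a weakly $\eps$-accurate algorithm, and call the result $X$. Since $\TV(\N(x,I_n),\N(x',I_n))\le\|x-x'\|$, for every problem in the class we have
\begin{equation}\label{eq:smooth}
\TV\big(\mathrm{Law}(X),\pi_U*\N(0,I_n)\big)\le\eps .
\end{equation}

\subsection{Moment assumptions}
We use the problems
\[
U(x)=\tfrac12\|x-\E W\|^2,\qquad\G(x,W)=x-W,\qquad\|\E W\|\le1 .
\]
Here $X$ is a randomized function of $N$ independent copies of $W$, and it must be close in law to $\N(\E W,2I_n)$. We identify $\R^r$ with the first $r$ coordinates of $\R^n$.

\begin{proposition}\label{prop:bursts}
There are universal constants $C_3,r_0,\eps_0$ with the following property. Let $\eps\le\eps_0$, $r_0\le r\le n$ and $0<p\le1$, and set $\theta=C_3\eps$ and $T=\theta/p$. Suppose that \eqref{eq:smooth} holds for $W=0$ and for every
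\[
W=T\xi Y,\qquad\xi\sim\mathrm{Bernoulli}(p),\qquad Y\sim\N(u,\Sigma)\text{ on }\R^r,
\]
with $\xi,Y$ independent, $\|u\|\le1$ and $\|\Sigma\|\le4$. Then $N\ge cT\sqrt r$.
\end{proposition}
\begin{proof}
Let $d=16r$. Draw $\Sigma^{-1}$ from the Wishart law with $d$ degrees of freedom and mean $I_r$, and then draw $u\sim\N(0,\Sigma/d)$. The singular values of a standard Gaussian $d\times r$ matrix lie in $[2\sqrt r,6\sqrt r]$ except with probability $2e^{-r/2}$ \cite{DS}. Hence the event $\mathcal A=\{\|\Sigma\|\le4,\|u\|\le1\}$ fails with probability at most $Ce^{-r/2}$, and $\PP(\|u\|\ge1/8)\ge1/2$ for large $r$. Also $\E\|u\|^2=r/(d-r-1)\le1$.

We use the fact that if $\Sigma^{-1}$ is Wishart with $d'$ degrees of freedom and scale matrix $\Psi^{-1}$, then
\begin{equation}\label{eq:wishart}
e^T\Psi e/e^T\Sigma e\sim\chi^2_{d'-r+1}
\end{equation}
for every fixed $e\ne0$ \cite[Theorem 3.2.12]{Mu}. Let $f=d-r+1$ and let $t_f$ be the median of $\chi^2_f$. Let $e$ be the direction of the projection of $X$ onto $\R^r$, chosen arbitrarily if the projection vanishes. Consider the events
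\[
\mathcal E_1=\{\langle e,u\rangle>0\},\qquad\mathcal E_2=\{e^T\Sigma e>d/t_f\}.
\]
They test whether the output responds to $u$ and to $\Sigma$, respectively.

\emph{Step 1: responding to $u$ forces a response to $\Sigma$.} Let $Y_1,\dots,Y_k$ be the bursts among the $N$ seeds, so that $\E k=Np$. Let $\PP'$ and $\E'$ denote conditioning on the seeds and on $X$. Put $S=\sum Y_i$. By conjugacy \cite[Section 3.6]{BDA}, under $\PP'$ the matrix $\Sigma^{-1}$ is Wishart with $d+k$ degrees of freedom and scale matrix $\Psi^{-1}$, where
\[
\Psi=dI_r+\sum_iY_iY_i^T-\frac{SS^T}{d+k},\qquad\text{and}\qquad u\,|\,\Sigma\sim\N\Big(\frac S{d+k},\frac\Sigma{d+k}\Big).
\]
Put $a_i=\langle e,Y_i\rangle$, $A=\sum a_i$ and $Q=e^T\Psi e-d$. By the Cauchy--Schwarz inequality, $Q\ge\frac d{d+k}\sum a_i^2$. By \eqref{eq:wishart}, $\varsigma^2:=e^T\Sigma e$ has the law of $(d+Q)/\chi^2_{f+k}$ under $\PP'$. In particular $\E'\varsigma^{-1}\le\sqrt{(d+k)/d}$. With $\Phi$ the normal distribution function, this gives
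\begin{equation}\label{eq:E1}
\PP'(\mathcal E_1)=\E'\Phi\Big(\frac A{\varsigma\sqrt{d+k}}\Big)\le\frac12+\min\Big\{1,\frac{|A|}{\sqrt d}\Big\}.
\end{equation}
For large $r$ we have $t_f\ge d/2$. The density of $\chi^2_f$ is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[t_f,t_f+\sqrt d]$. Writing $\chi^2_{f+k}$ as a sum of independent $\chi^2_f$ and $\chi^2_k$ variables, we obtain
\begin{equation}\label{eq:E2}
\PP'(\mathcal E_2)=\PP'\big(\chi^2_{f+k}<t_f(1+Q/d)\big)\ge\frac12+c\min\Big\{1,\frac Q{\sqrt d}\Big\}-\frac{Ck}{\sqrt d}.
\end{equation}
If $k\le d$, then $|A|\le\frac12(k+\sum a_i^2)\le k+Q$. Thus
\[
\min\{1,|A|/\sqrt d\}\le k/\sqrt d+\min\{1,Q/\sqrt d\},
\]
and this inequality is trivial if $k>d$. Combining it with \eqref{eq:E1} and \eqref{eq:E2} and taking expectations gives
\begin{equation}\label{eq:conflict}
\PP(\mathcal E_1)-\tfrac12\le C_4\big(\PP(\mathcal E_2)-\tfrac12\big)+CNp/\sqrt r
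\end{equation}
for a universal constant $C_4>0$.

\emph{Step 2: an exact sample responds only to $u$.} Let $\PP^\circ$ be the law under which $X\sim\N(\theta u,2I_n)$ given $(u,\Sigma)$. We may assume $\theta\le1$. Then
\[
\PP^\circ(\mathcal E_1)=\E\Phi(\theta\|u\|/\sqrt2)\ge\tfrac12+c\theta .
\]
The event $\mathcal E_2$ is unchanged by $X\mapsto-X$. Its probability can therefore be computed from the equal mixture of $\N(\pm\theta u,2I_n)$. By a second order Taylor expansion of the density, this mixture is within $C\theta^2\|u\|^2$ of $\N(0,2I_n)$ in total variation. Under the latter law $e$ is independent of $\Sigma$, and $\mathcal E_2$ has probability $\frac12$ by \eqref{eq:wishart}. Hence $\PP^\circ(\mathcal E_2)\le\frac12+C\theta^2$.

\emph{Step 3: comparison.} On $\mathcal A$, the conditional laws of $X$ under $\PP$ and $\PP^\circ$ are within $\eps$ in total variation. Off $\mathcal A$ they are within $Np+\eps+\theta\|u\|$, by comparison with the problem $W=0$. Thus the two laws of $(u,\Sigma,X)$ are within $\eps+Ce^{-r/4}(Np+\theta)$. Inserting Step 2 into \eqref{eq:conflict} gives
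\[
c\theta\le C\big(\theta^2+\eps+e^{-r/4}\theta+Np/\sqrt r\big).
\]
Choose $C_3$ and $r_0$ large, and then $\eps_0$ small. The first three terms on the right are absorbed on the left, and $N\ge c\theta\sqrt r/p$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2) for class A]
Let $r=\lfloor\tau^2/\sigma^2\rfloor\in[1,n]$. The noise in Proposition \ref{prop:bursts} has $L^q$ norm at most $C_qTp^{1/q}$ in each direction, and its length has $L^q$ norm at most $C_qTp^{1/q}\sqrt r$. So Assumption \ref{ass:q} holds for $p=(C_q\theta/\sigma)^{q/(q-1)}$, and $p\le1$ if $\eps\le c_q$. For this choice $T=c_q\sigma(\sigma/\eps)^{1/(q-1)}$. If $r\ge r_0$, the proposition gives
\[
N\ge c_q\tau(\sigma/\eps)^{1/(q-1)}.
\]
If $r<r_0$, compare $W=0$ with $W=T\xi e_1$, as in \cite{CCDR}. The smoothed targets are at distance at least $\theta/4$, while the laws of the $N$ seeds are at distance at most $Np$. Taking $C_3\ge16$, we get $Np\ge\theta/4-2\eps\ge\theta/8$, which yields the same bound.

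For the term $\sigma^2$, let $W$ take the values $\pm\sigma e_1/2$ and have mean $0$ or $e_1/4$. The noise is bounded by $\sigma$. The relative entropy between the two laws of $W$ is at most $1/(4\sigma^2)$, and the smoothed targets are at distance at least $1/16$. Pinsker's inequality gives $N\ge c\sigma^2$.
\end{proof}

\subsection{Bounded Jacobian variance}
\begin{proof}[Proof of Theorem \ref{thm:main}(2) for classes B, C and D]
For $0<\theta\le1$, let $p=\theta^2/\Gamma\le1$ and $\xi\sim\mathrm{Bernoulli}(p)$. Compare the noiseless problem $U(x)=\|x\|^2/2$ with
\[
U(x)=\frac12\Big(1+\frac\theta{\sqrt n}\Big)\|x\|^2,\qquad\G(x,\xi)=\Big(1+\frac{\theta\xi}{p\sqrt n}\Big)x .
\]
The Jacobian variance is at most $\theta^2/(np)=C_G$, and the noise vanishes at $\hat x=0$. The total variation distance between $\N(0,I_n)$ and $\N(0,tI_n)$ is at least $c\min\{1,|t-1|\sqrt n\}$ \cite{DMR}. So the smoothed targets are at distance at least $c\theta$. The two estimators agree unless some seed has $\xi=1$. Hence $Np\ge c\theta-2\eps$, and for a universal $C_5$,
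\[
N\ge c\Gamma/\theta\qquad\text{whenever }C_5\eps\le\theta\le1 .
\]
For class C take $\theta=C_5\eps$. For class D, $p$ must be a multiple of $1/N_D$, so take $p=\lceil N_D(C_5\eps)^2/\Gamma\rceil/N_D$. Then $C_5\eps\le\theta\le\max\{\sqrt{\Gamma/N_D},2C_5\eps\}\le1$, which gives the claim. Finally, class B contains class C. It also contains the problems used for class A with $q=2$, whose Jacobians are deterministic. Both lower bounds therefore apply to it.
\end{proof}

\section{Conclusion}

We have determined, up to logarithms, the cost of gradient noise in strongly log-concave sampling when only moments of the noise are controlled. Under directional moment bounds, the dimension multiplies the cost of the tails by $\sqrt n$ and leaves the cost of the variance unchanged. Under the Jacobian condition of \cite{LPW}, contraction is dimension-free but the cost of an accurate sample is linear in $nC_G/m^2$, until a finite data set caps it.

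We do not claim that the noise-free term $\mathcal D$ is optimal. Better bounds are known for exact gradients from a warm start \cite{CCLZ}, and for well-conditioned targets at fixed accuracy \cite{OA}. The logarithmic factors have not been optimized, and the integrator has not been tested numerically.

\end{document}
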